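# Turing Programs at Doubly Exponential Lengths

Claude

*Autonomous unpublished manuscript*

## Abstract

To run an algorithm on long inputs, a transformer must find the right place in its own scratchpad. Hou et al. showed that a RASP program with $O(n)$ lines and no index arithmetic can do this for $\exp(n)$ steps of a Turing machine, provided that the machine stays inside its input and never meets a repeated $n$-gram. We remove the conditions on the machine and the limit on the number of steps, and we make the program exponentially shorter. For every Turing machine, $O(\log n+\log\log S)$ lines simulate any run in space $S$ on any input without repeated $n$-grams, at an amortized constant number of tokens per step. The program has a fixed vocabulary, never counts, and uses only the order of positions. Numbering the pages of the prompt removes the condition on the input and leaves $O(\log\log S)$ lines. Finally, we prove that this size is optimal, even for hard-attention transformers of unlimited width, precision and scratchpad length that rely only on the order of positions.

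## 1 Introduction

Transformers can be trained to carry out many algorithms, but they often fail on instances longer than the training examples. Zhou et al. [3] relate this failure to the way a model addresses its context. They conjecture that length generalization follows when a task has a short RASP program [2] with bounded values and no arithmetic on indices. This leads to a quantitative question: how long a computation can a short program of this kind execute?

Hou et al. [1] gave a first answer using *Turing Programs*, scratchpads that list the successive tapes of a Turing machine. Their Theorem 4.1 gives a program with $O(n)$ lines that is correct for $\exp(n)$ steps. The input and all later tapes must be free of repeated $n$-grams, and the head must stay inside the input. Their program also needs large integer hashes and a count of the rows. Later simulations cover all machines, but rely on numerical positions, counting, or a growing vocabulary (Table 1).

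We show that none of these resources is needed. We name each $n$-gram by the position of its first occurrence, and we store the tape in short numbered pages that are retrieved by name. The result is one fixed block of code, repeated $r$ times. Each repetition *squares* the length of tape that it can handle. With the $O(n)$ lines used in [1], it tolerates repeats of length up to $2^n$ in the input and runs on $\exp(\exp(n))$ cells.

| Simulation | Size | Addressing | Tokens per step | Machines |
|---|---|---|---|---|
| Hou et al. [1] | $O(n)$ | hashes and a row count | $O(S)$ | restricted; $\exp(n)$ steps |
| Jiang et al. [6] | $O(1)$ | counts and a custom positional encoding | exponential | all |
| Kraus et al. [7] | $O(1)$ | counts and an unbounded vocabulary | $O(1)$ | all; annotated prompt |
| Brösamle and Eckstein [8] | $O(\log t)$ | binary positions | $O(1)$ | all |
| **Theorem 4.3** | $O(\log n+\log\log S)$ | order of positions | $O(1)$ | all; non-repeating prompt |
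| **Corollary 4.4** | $\Theta(\log\log S)$ | order of positions | $O(1)$ | all; annotated prompt |

*Table 1: Simulating $t$ steps in space $S$. Size means program lines, or depth and width for [8]. Token costs are amortized. The models differ in precision (see Section 6).*

We make three contributions:

- In Section 3, we generate ordinary Turing Programs with $O(\log n)$ lines, for any number of steps and on a growing tape.
- In Section 4, we introduce *Paged Turing Programs* and prove our main theorem, which applies to every machine.
- In Section 5, we prove matching lower bounds and show that the remaining condition on the input is necessary.

## Related work

**Copying and length generalization.** Copying by $n$-gram matching is due to Jelassi et al. [4] and underlies [1]. Guo et al. [5] copy repetitive strings by encoding offsets modulo primes. They also show that certain finite-precision models lose track of long runs, and Proposition 5.2 is a statement of the same kind. Our naming scheme is the doubling algorithm of Karp, Miller and Rosenberg [13]. Doubling has been used in transformers for $k$-gram statistics [14] and pointer chasing [15]. Looped RASP programs were introduced by Fan et al. [16].

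**Transformers and Turing machines.** The classical simulations compute the head position numerically [9, 10]. Other constructions rely on sliding attention windows [11, 12]. The closest result is that of Kraus et al. [7]. They prove a barrier for fixed C-RASP programs over finite vocabularies, and avoid it by giving each tape cell its own token. We keep the vocabulary finite and determine how fast the program must then grow. Brösamle and Eckstein [8] amortize the cost of writing binary head positions into the scratchpad, as we do for page numbers. Cutting a tape into blocks [17] and counting with signed digits [18] are classical techniques.

**Lower bounds.** Huang et al. [19] bound the information that crosses a cut in a length-generalizing transformer. We combine a cut argument with the normal form of Hao et al. [20] and the Ramsey argument for order invariance, as used by Naor and Stockmeyer [21]. The link between hard attention and first-order logic is developed in [22].

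## 2 Setting

We first fix the simulation problem and then the programming language.

### 2.1 Length generalization

We seek one scratchpad format and one block of code that serve all lengths, so that only the number of repetitions of the block changes. Turing machines are deterministic, and their heads never move off the left end of a tape. The *space* of a run is the largest number of cells, on any one tape, that held input or were visited. A string has *no repeated $n$-grams* if its substrings of length $n$ at different positions are different. Logarithms are binary. Constants may depend on the machine, but not on the input, time or space.

### 2.2 RASP without index arithmetic

The context is $w_1\cdots w_N$, where $w_1=\texttt{BOS}$ occurs only once. An **order program** is a straight-line causal RASP program with two types of variables. A *symbol variable* takes values in a fixed finite set, so it fits in a fixed number of `int8` registers. An *index variable* holds, at position $i$, a position $j\le i$. Each line has one of four forms.

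1. **Input.** The variables $\mathrm{tok}(i)=w_i$, $\mathrm{id}(i)=i$ and $\mathrm{prev}(i)=\max(i-1,1)$, or a constant symbol, or the index $1$.
2. **Elementwise operation.** A function of two symbols, an equality test on two indices, or a choice between two indices according to a Boolean.
3. **Fetch.** $v[p](i)=v(p(i))$, where $p$ is an index variable.
4. **Lookup.** $\mathrm{first}(k,q)(i)=\min\{j\le i:k(j)=q(i)\}$, or $\mathrm{last}(k,q)$ with the maximum. The result is $1$ if nothing matches. The key $k$ and query $q$ are variables or pairs of variables.

A designated symbol variable, read at position $N$, gives the next token.

These operations correspond to `where`, `index_select`, `firsts` and `lasts` in the library of [1, 3]. A pair key is a conjunction of two selectors, as in [2]. Proposition 5.3 treats the case in which pairs of indices are forbidden.

We abbreviate $\mathrm{first}(k,k)$ to $\mathrm{first}(k)$. For a Boolean variable $B$, we write $\mathrm{last}(B)$ for $\mathrm{last}(B,\mathrm{true})$. When $p(i)<i$, the successor $p(i)+1$ is given by $\mathrm{first}((\mathrm{prev},\mathrm{id}\ne1),(p,\mathrm{true}))$.

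A **looped program** $P$ has a prologue, a body and an epilogue. We write $P_r$ for the program with $r$ consecutive copies of the body. It has $O(r)$ lines.

## 3 Length generalization on non-repeating tapes

We start in the setting of [1], where no tape contains a repeated $n$-gram.

### 3.1 Naming $n$-grams

A hash of an $n$-gram does not fit in a bounded symbol. The position of its first occurrence identifies it equally well, and two such names together identify a $2n$-gram.

A **track** $(\pi,\lambda)$ consists of a symbol variable $\lambda$ and an index variable $\pi$ with $\pi(i)<i$ for $i>1$. Its *word* of length $m$ at $i$ is
$$W_m(i)=\lambda(i)\,\lambda(\pi(i))\cdots\lambda(\pi^{m-1}(i)).$$
Starting from $\pi_0=\pi$ and $\nu_0=\mathrm{first}(\lambda)$, repeat
$$\nu_{\ell+1}=\mathrm{first}\big((\nu_\ell,\nu_\ell[\pi_\ell])\big),\qquad \pi_{\ell+1}=\pi_\ell[\pi_\ell].$$
For a second track $(\pi',\lambda')$ with words $W'_m$, define $\pi'_\ell$ in the same way, and put
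$$\mu_0=\mathrm{first}(\lambda,\lambda'),\qquad \mu_{\ell+1}=\mathrm{first}\big((\nu_\ell,\nu_\ell[\pi_\ell]),(\mu_\ell,\mu_\ell[\pi'_\ell])\big).$$

**Lemma 3.1.**

(a) *$\nu_\ell(i)$ is the least $j$ with $W_{2^\ell}(j)=W_{2^\ell}(i)$. Thus two positions have equal names exactly when they have equal words.*

(b) *If $W'_{2^\ell}(i)=W_{2^\ell}(j)$ and $\pi^g(j)\le\pi'^{\,g}(i)$ for all $g\ge0$, then $\mu_\ell(i)=\nu_\ell(j)$.*

### 3.2 Generating the rows

Let $T$ have one tape and a nonempty input. The row $C_t$ lists the cells used up to time $t$, with the state attached to the scanned cell. The Turing Program is $\texttt{BOS}\,\#C_0\#C_1\#\cdots$, and the prompt is $\texttt{BOS}\,\#C_0\#$. As in [1], we compute the new row at the positions of the old row, and then copy it by matching. Names take the place of the hashes and of the row count.

**Theorem 3.2.** *For every one-tape machine $T$ there is a looped order program $P$ with the following property. If none of $C_1,\dots,C_t$ contains a repeated $n$-gram and $2^r\ge n$, then $P_r$ generates $C_1\#\cdots C_t\#$. It then emits $\texttt{EOS}$ if $T$ has halted.*

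Hence $O(\log n)$ lines suffice, with no limit on $t$ and no in-memory assumption. Appendix A proves the lemma and the theorem.

## 4 Paged Turing Programs

A general machine can write long repetitions, so tape contents cannot always serve as addresses. We therefore let the scratchpad create its own addresses.

### 4.1 Background: machines with records

A **record machine** has a finite control, a fixed number of initially blank work tapes with cells $0,1,2,\dots$, and a list of words called *records*. Its state and scanned work symbols determine one of these instructions:

- `move`$(\tau,a,\varepsilon)$ writes $a$ on work tape $\tau$ and moves that head by $\varepsilon=\pm1$.
- `read` receives the next symbol of $x\,\texttt{SEP}$, where $x$ is the input. It is never used after $\texttt{SEP}$.
- `open` starts an empty record, and `put`$(a)$ appends $a$ to the newest record.
- `get` takes the newest record $u$ and finds the latest earlier record that has $u$ as a proper prefix. It receives the symbol following that prefix and appends it to $u$. If no such record exists, it receives "fail".
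- `report` announces a symbol, and `halt` stops.

The next state may depend on the symbol received. A record is opened before any `put` or `get`.

### 4.2 Paged Turing Programs: a scratchpad for every machine

Write $\langle A\rangle$ for the binary numeral of $A\ge1$, and $|A|$ for its length. Cut each tape of $T$ into pages $1,2,3,\dots$, giving page $A$ exactly $|A|$ cells. The two pages around the head are kept on a work tape. The other pages are stored as records headed by their numbers. Copying a page and its number costs no more than a constant times the time needed to cross the page.

**Lemma 4.1.** *For every multitape Turing machine $T$ there is a record machine that reports the transitions of $T$ in order, and halts if $T$ does. Suppose the first $t\ge1$ steps of $T$ on $x$ use space at most $S\ge2$. Then the $t$-th report comes within $O(|x|+t)$ instructions. Until then, all work-head positions and record lengths are $O(\log S)$.*

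The **Paged Turing Program** of $T$ on $x$ is the log of this record machine, in the encoding of Appendix B.2. It depends only on $T$ and $x$.

### 4.3 Theory: Paged Turing Programs in RASP

The instructions `read` and `get` are matches of names. For the work tapes, we log updates to a signed-digit counter for each head. A work-head position has only $O(\log\log S)$ digits, and each copy of the body processes one digit.

**Lemma 4.2.** *For every record machine, runs can be encoded over a finite vocabulary so that the first $m$ instructions take at most $3m$ tokens, and there is a looped order program $P$ with the following property. Given $\texttt{BOS}\,x\,\texttt{SEP}$, where $x$ has no repeated $2^r$-grams, $P_r$ generates the encoding for as long as all work-head positions and record lengths are below $2^r$.*

Combining the two lemmas gives our main result.

**Theorem 4.3.** *For every multitape Turing machine $T$ there are a looped order program $P$ and a constant $c$ such that the following holds. Let $x$ have no repeated $n$-grams, let the first $t\ge1$ steps of $T$ on $x$ use space at most $S\ge2$, and let*
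$$2^r\ge\max(n,\;c\log S).$$
*Then $P_r$, given $\texttt{BOS}\,x\,\texttt{SEP}$, generates the Paged Turing Program through step $t$ in at most $c(|x|+t)$ tokens. It then emits $\texttt{EOS}$ if $T$ has halted. In particular, $O(\log n+\log\log S)$ lines suffice.*

The *page-numbered form* of an input is
$$\hat x=\langle1\rangle{:}\,x_1\,;\ \langle2\rangle{:}\,x_2x_3\,;\ \langle3\rangle{:}\,x_4x_5\,;\ \cdots,$$
where the added symbols lie outside the input alphabet.

**Corollary 4.4.** *With page-numbered prompts, $O(\log\log S)$ lines simulate every run of $T$ in space $S$, on every input. The first $t$ steps take $O(|x|+t)$ tokens.*

The constructions and proofs are in Appendix B.

## 5 Lower bounds on program size

We now show that these sizes are optimal, beginning with a model much stronger than order programs.

### 5.1 Transformers that rely only on order

An **order-only transformer** has depth $d\ge1$ and $H\ge1$ heads. Positions receive integer labels $0<p_1<p_2<\cdots$, and position $i$ starts in state $(w_i,p_i)$. Each layer does the following at position $i$.

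- Each head selects a position $j\le i$ that maximizes a real function of the states at $i$ and $j$. It breaks ties always leftward or always rightward.
- For each of $H$ predicates of two states, the layer counts the $j\le i$ for which it holds at $(i,j)$. It reduces these counts to one bit.
- The new state is a function of the old state, the selected states and this bit.

The next token is a function of the final state at the last position. All these functions are arbitrary, and states have unlimited size. We require the answer to be a fixed function of the generated tokens, of which there may be any number. It must be correct for *every* increasing labelling, in the spirit of randomized positional encodings [23].

An order program with $s$ lines is such a transformer with $d=s$ and $H=1$. The state stores all variables, with labels in place of positions.

Let Equality be the problem of deciding whether $u=v$ given $u\bar v$. Here $u,v$ are binary strings, and $\bar v$ is written in a second copy of the alphabet.

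**Theorem 5.1.** *Fix the vocabulary. Suppose an order-only transformer decides Equality on all inputs of length at most $2^{n/2+1}$ without repeated $n$-grams, or on the page-numbered forms of all inputs of length at most $2^{n/2+1}$. Then*
$$d\log(H+1)\ \ge\ \log n-2\log\log n-O(1).$$

These inputs need space only $S=O(2^{n/2})$. So Theorem 4.3 and Corollary 4.4 are optimal up to a constant factor, whatever the scratchpad format. A one-tape machine can decide Equality by marking input symbols, which creates no repeated $n$-grams. Hence Theorem 3.2 is optimal as well.

### 5.2 Repetition in the input

The dependence on $n$ is unavoidable even when the space is small.

**Proposition 5.2.** *There is an absolute constant $C$ such that an order program with $s$ lines generates the same tokens on inputs $0^m$ and $0^{m+1}$ whenever $m\ge2^{Cs}$.*

The inputs $0^{n-1}$ and $0^n$ have no repeated $n$-grams. Deciding the parity of the input length therefore already takes $\Omega(\log n)$ lines.

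### 5.3 Lookups with a single index

The exponential saving comes from matching two indices at once.

**Proposition 5.3.** *Suppose each key may contain at most one index variable. Then the simulation of Theorem 4.3 can be done with $O(n+\log S)$ lines, and the task of Theorem 5.1 needs $\Omega(n)$ lines.*

So even under this restriction, the size $O(n)$ of [1] covers all machines in space $\exp(n)$, and it is then optimal. Appendix C proves the results of this section.

## 6 Discussion and Limitations

Order programs with $s$ lines can handle input repeats of length $2^{\Theta(s)}$. On page-numbered prompts, they can run every machine in space $2^{2^{\Theta(s)}}$. Both rates are tight, and the simulation needs only a constant number of tokens per step.

Like the theorem of [1], our results concern representation. We do not show that training finds these programs, and we do not prove the guarantees for idealized learners given in [6, 7]. Our programs retrieve last occurrences, which [7] identifies as an obstacle to learning. An index variable also needs logarithmically many bits in the context length, so we do not improve on the precision of [8].

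Finally, the lower bounds do not cover programs that use counts or sums of positions as keys. RASP's selector width makes this possible, and constant size then suffices, as in the classical simulations [9, 10]. Our results measure the cost of avoiding that arithmetic.

## Appendix A: RASP Programs for Non-Repeating Tapes

### A.1 Proof of Lemma 3.1

Both claims hold for $\ell=0$ by definition. By induction $\pi_\ell=\pi^{2^\ell}$, so
$$W_{2^{\ell+1}}(i)=W_{2^\ell}(i)\,W_{2^\ell}(\pi_\ell(i)).$$
If (a) holds at level $\ell$, two positions have the same key $(\nu_\ell,\nu_\ell[\pi_\ell])$ exactly when these longer words agree. Position $i$ matches itself, so the causal lookup returns the least such position. This proves (a).

For (b), the hypothesis at level $\ell+1$ gives the hypothesis at level $\ell$ for both $(i,j)$ and $(\pi'_\ell(i),\pi_\ell(j))$. By induction, the query at $i$ equals the key at $j$. Since $j\le i$, the first match is $\nu_{\ell+1}(j)$. ∎

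### A.2 Proof of Theorem 3.2

**Local rule.** Let the old row be $y_1\cdots y_m$, and set $y_0=y_{m+1}=\#$. For a fixed function $F$, the new row has $z_k=F(y_{k-1},y_k,y_{k+1})$ for $1\le k\le m$. The token after $z_m$ is a function $G(y_m)$. It is a scanned blank if the head moves onto a new cell, and $\#$ otherwise. Put $z_0=\#$, and extend $F$ arbitrarily to all triples.

**Tracks.** The query track has $\lambda'=\mathrm{tok}$, with $\pi'=1$ at separators and $\pi'=\mathrm{prev}$ elsewhere. The key track has $\lambda(1)=\texttt{BOS}$ and, for $j>1$,
$$(\pi(j),\lambda(j))=\begin{cases}(1,\#)&\text{if }w_{j-1}=\#,\\ \big(j-1,\,F(w_{j-2},w_{j-1},w_j)\big)&\text{otherwise.}\end{cases}$$
Here $w_0$ is read as $\texttt{BOS}$. The body computes $\nu_r$ and $\mu_r$.

**Alignment.** Let the old row lie between separators at positions $a$ and $b=a+m+1$. Suppose $z_1\cdots z_k$ has been generated, with $0\le k\le m$. The current position is $i=b+k$.

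For $0\le e\le m$, the key word at $a+e+1$ consists of the first $2^r$ symbols of
$$z_ez_{e-1}\cdots z_0\,\texttt{BOS}\,\texttt{BOS}\cdots.$$
These $m+1$ words are distinct. Those containing $\#$ are distinguished by its location. The others are reversed $2^r$-grams of the new row, which has no repeats of that length.

The query word at $i$ is the word with $e=k$. The order condition of Lemma 3.1(b) holds because $a+1\le b$ and both chains reach $1$ after $k+1$ steps. Hence $\mu_r(i)=\nu_r(a+k+1)$.

Define $s=\mathrm{last}(\mathrm{tok}=\#)$ and $o=s[\mathrm{prev}]$. The positions with $o=a$ are exactly $a+1,\dots,b$, and $o[s](i)=a$. Therefore
$$p=\mathrm{first}\big((\nu_r,o),(\mu_r,o[s])\big)\qquad\text{satisfies}\qquad p(i)=a+k+1.$$

**Output.** The epilogue applies the first of these rules whose condition holds.

1. If $w_i=\#$ and the last token carrying a state has a halting state, emit $\texttt{EOS}$.
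2. If $w_i\ne\#$ and $p(i-1)=s(i-1)$, emit $\#$.
3. If $p(i)=s(i)$, emit $G(w_{p(i)-1})$.
4. Otherwise emit $\lambda(p(i)+1)$.

By the formula for $p$, rule 2 applies exactly when the extra cell $z_{m+1}$ has just been written. Rule 3 handles $k=m$. For $k<m$, rule 4 gives $z_{k+1}$, and the successor is available because $p(i)<b\le i$. Induction on the generated tokens completes the proof. ∎

## Appendix B: RASP Paged Turing Programs

### B.1 Proof of Lemma 4.1

First modify $T$ to start with blank tapes, read $x$ onto its first tape, and rewind. These $O(|x|+1)$ steps are simulated but not reported.

For each tape $\tau$ of $T$, the record machine has a buffer holding pages $A$ and $A+1$, with their ends marked. It also has a tape holding $\langle A\rangle$ and an auxiliary tape. Initially $A=1$. While the head remains in the buffer, a step of $T$ takes $O(1)$ instructions.

When the head leaves to the right, the machine performs a *swap*.

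1. It stores page $A$ by opening a record and putting the string $\tau\langle A\rangle{:}\,\textit{contents}\,;$.
2. It opens another record, puts the header $\tau\langle A+2\rangle{:}$, and calls `get` until it receives the semicolon. If the first `get` fails, it uses $|A+2|$ blanks instead.
3. It shifts the buffer, inserts the loaded page, and increments $A$.

When the head leaves to the left, the machine stores page $A+1$, loads page $A-1$, and decrements $A$. Each original step of $T$ is reported once it and its swaps are complete.

**Correctness.** No header is a prefix of another. Every page outside the buffer satisfies one of two conditions:

- It has never been in the buffer, it is blank, and no record properly extends its header.
- The latest record properly extending its header holds its current contents.

This invariant is preserved because a page leaves the buffer only by being stored, and a load creates a record only for a page entering the buffer. During a load, the latest record extending the header is also the latest earlier record extending each prefix copied from it. So all the calls to `get` read that one record.

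**Cost.** A swap takes $O(|A|)$ instructions. After it, the head is adjacent to the boundary between the two buffered pages. For the updated $A$, both pages have at least $|A|$ cells. Thus at least $|A|$ steps pass before the next swap on that tape, and we charge that swap to these steps. The first swap on each tape costs $O(1)$, so the total is $O(|x|+t)$.

Every page has at least one cell, so all page numbers are $O(S)$. Buffers, numerals and records therefore have length $O(\log S)$. ∎

### B.2 Encoding a run

Each instruction produces one token. It records the instruction, any symbol received, and the new control state. The token for `halt` is $\texttt{EOS}$. Generated tokens are distinct from prompt tokens.

For each work tape we maintain digits $d_0,d_1,\ldots\in\{-1,0,1\}$, initially zero, such that the head position is $\sum_\ell d_\ell2^\ell$. A move by $\varepsilon$ finds the least $\ell$ with $d_\ell\ne\varepsilon$. It clears $d_0,\dots,d_{\ell-1}$ and adds $\varepsilon$ to $d_\ell$. The sum changes by $\varepsilon2^\ell-\varepsilon(2^\ell-1)=\varepsilon$, as required.

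The move token is followed by $\ell+1$ *digit tokens*, giving the new values of $d_0,\dots,d_\ell$. Each also carries $\tau$, $\varepsilon$, the control state, and a flag saying whether it is the last digit token of this move.

Such a move clears at least $\ell$ nonzero digits and creates at most one. So $m$ moves produce at most $2m$ digit tokens, and $m$ instructions produce at most $3m$ tokens.

When level $\ell$ is first updated, all lower digits equal $\varepsilon$ and all other digits are zero. The new head position is then $\varepsilon2^\ell$. If head positions stay in $[0,2^r)$, only levels $\ell<r$ are ever updated.

### B.3 Proof of Lemma 4.2

Assume that the context so far is correct. Call a position *ready* if it holds $\texttt{SEP}$, a last digit token, or the token of an instruction other than `move`. At a ready position, the current token gives the control state, with $\texttt{SEP}$ standing for the initial state. The next token is determined by this state, the scanned work symbols, and the result of `read` or `get`. We compute each of these, and also the next token at positions that are not ready.

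**Scanned symbols.** Fix a work tape $\tau$. Let the Boolean $m_{-1}$ mark its move tokens. Start with $\gamma_0=0$, $E_0=0$ and the index $\kappa_0=1$. Copy $\ell$ of the body, for $\ell=0,\dots,r-1$, computes
$$\begin{aligned}
m_\ell&=(\text{digit token})\wedge m_{\ell-1}[\mathrm{prev}],\\
D_\ell&=\text{the digit at }\mathrm{last}(m_\ell),\text{ or }0\text{ if there is none},\\
b_\ell+2\gamma_{\ell+1}&=D_\ell+\gamma_\ell,\qquad b_\ell\in\{0,1\},\ \gamma_{\ell+1}\in\{-1,0\},\\
\kappa_{\ell+1}&=\mathrm{first}\big((\kappa_\ell,b_\ell)\big),\\
E_{\ell+1}&=D_\ell\text{ if }m_{\ell-1}\text{ holds, and }E_\ell\text{ otherwise}.
\end{aligned}$$
The third equation has a unique solution, since $D_\ell+\gamma_\ell\in\{-2,-1,0,1\}$.

The variable $m_\ell$ marks exactly the level-$\ell$ digit tokens of tape $\tau$. Hence $\sum_{\ell<r}D_\ell2^\ell$ is the head position at every ready position. At a move token of $\tau$, it is the cell being written, because the digits have not yet been updated. In both cases $b_0,\dots,b_{r-1}$ are the binary digits of this number.

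By induction, $\kappa_\ell(i)=\kappa_\ell(j)$ exactly when $b_0,\dots,b_{\ell-1}$ agree at $i$ and $j$. At a ready position, the lookup
$$\mathrm{last}\big((\kappa_r,m_{-1}),(\kappa_r,\mathrm{true})\big)$$
therefore finds the latest write to the scanned cell. The result $1$ means that the cell is blank.

**Continuing a move.** At a move token of $\tau$, or at one of its digit tokens that is not flagged last, exactly one $m_{\ell-1}$ holds. Here $\ell<r$ is the next level to update, so $E_r$ is the old value of $d_\ell$. If $E_r=\varepsilon$, emit digit $0$, not flagged last. Otherwise emit digit $E_r+\varepsilon$, flagged last.

**The result of `get`.** Call the tokens of `put` and of successful `get` instructions *appends*. Let $\rho$ point to the last append or `open` token. Define a track as follows. At an append, $\lambda$ is the appended symbol and $\pi=\rho[\mathrm{prev}]$. Elsewhere, $\lambda$ is a new symbol $\bot$ and $\pi=1$.

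At an append or `open` token, the word is the current record reversed and padded with $\bot$. Records are shorter than $2^r$, so by Lemma 3.1(a) the name $\nu_r$ identifies the record's contents at that moment. Thus
$$\mathrm{last}\big((\nu_r[\pi],\mathrm{append}),(\nu_r[\rho],\mathrm{true})\big)$$
finds the latest append that extended a word equal to the newest record $u$. It belongs to an earlier record, since the appends of the newest record extended shorter words. Its symbol is the result of `get`, and the result $1$ means failure.

**The result of `read`.** Use another track, with names $\nu^{\mathrm{in}}_r$. On the prompt, $\lambda=\mathrm{tok}$ and $\pi=\mathrm{prev}$. At a `read` token, $\lambda$ is the symbol received and $\pi$ is the previous `read` token, or $1$ if there is none. Elsewhere, $\lambda=\bot$ and $\pi=1$.

For $1\le k\le|x|$, the $k$-th `read` token has the same word as position $k+1$, which holds $x_k$. The words at positions $1,\dots,|x|+1$ are distinct. Those containing $\texttt{BOS}$ are distinguished by its first location, and the others are reversed $2^r$-grams of $x$. By Lemma 3.1(a), after $k\le|x|$ reads,
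$$\nu^{\mathrm{in}}_r[\mathrm{last}(\texttt{read})]=k+1.$$
This also holds for $k=0$. The token at the successor of this position is the next symbol of $x\,\texttt{SEP}$.

Every recurrence above uses the same fixed lines in each round, and together they form the body. All remaining operations take a fixed number of lines before or after the loop. ∎

### B.4 Proofs of Theorem 4.3 and Corollary 4.4

Apply Lemma 4.2 to the machine of Lemma 4.1. Choose $c$ so that work-head positions and record lengths are below $c\log S$, and the token count is at most $c(|x|+t)$. Since $2^r\ge n$, the input has no repeated $2^r$-grams. This proves the theorem.

For the corollary, note that $|\hat x|=O(|x|)$ and each numbered page has length at most $\beta=O(\log S)$. Every substring of length $2\beta$ contains a complete string $;\langle A\rangle{:}$, and each such string occurs only once. So $\hat x$ has no repeated $2\beta$-grams. Apply the theorem to a machine that first deletes the added symbols, in $O(|x|+1)$ steps and $O(S)$ space, and then runs $T$. ∎

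## Appendix C: Proofs of the Lower Bounds

### C.1 Proof of Theorem 5.1

Let $\Delta$ be the vocabulary, $K_\ell=(H+1)^\ell$, and $K=K_d$.

**Step 1: only the order of labels matters.** The level-$0$ *trace* of position $i$ is $(w_i,p_i)$. Its level-$(\ell+1)$ trace lists its own level-$\ell$ trace, the level-$\ell$ traces of the $H$ selected positions, and the layer's bit. The trace determines the state. A level-$\ell$ trace has $K_\ell$ labels, the first being $p_i$. Erasing the labels leaves one of finitely many *skeletons*.

The following are functions of at most three traces: a head's preference between two candidates, including its tie-breaking; each counting predicate; and the output token.

Color each $3K$-element set of positive integers by the values of all these functions on all traces with labels in that set, referring to labels by rank. There are finitely many colors. The infinite Ramsey theorem gives an infinite set $I$ whose $3K$-element subsets all have the same color.

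On $I$, the functions depend only on the skeletons and on the order and equalities among labels. Indeed, given two argument lists that agree in these respects, pad each label set to size $3K$ with larger elements of $I$ and compare colors. From now on, label the positions with the elements of $I$ in increasing order.

**Step 2: few queries reach a prefix.** Fix a prefix $U$ of length $L'$. Call the labels of positions after $U$ *new*. The *view* of such a position is its trace with each new label replaced by its rank among the new labels in that trace. Let $V_\ell(U)$ be the set of level-$\ell$ views over all continuations of $U$, and put $N_\ell=|V_\ell(U)|$.

By causality, traces inside $U$ do not depend on the continuation. Their labels are smaller than all new labels. By Step 1, a head's preferred position *within $U$* therefore depends only on $U$ and the view of the querying position. The same holds for the contribution of $U$ to each count.

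It follows that a level-$(\ell+1)$ view is determined by:

- the position's own level-$\ell$ view;
- for each head, either the fact that it selected inside $U$ or the view of the position it selected;
- the layer's bit;
- the ranks of at most $K_{\ell+1}$ new labels.

Hence $N_0\le|\Delta|$ and
$$N_{\ell+1}\le2N_\ell(N_\ell+1)^H K_{\ell+1}^{K_{\ell+1}}.$$
Taking logarithms and dividing by $K_{\ell+1}$ gives
$$\frac{\log(N_{\ell+1}+1)}{K_{\ell+1}}\le\frac{\log(N_\ell+1)}{K_\ell}+1+\log K.$$
Since $d\le\log K$, we obtain $N_\ell\le2^{O(K\log^2K)}$ for all $\ell\le d$.

**Step 3: a table replaces the prefix.** For every $\ell<d$, every view in $V_\ell(U)$ and every $k\le H$, record three items: the view, the trace of head $k$'s preferred position in $U$, and the contribution of $U$ to count $k$. Write labels from $U$ as position numbers. An entry takes $O(K\log(KL'))$ bits, so the table takes at most
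$$2^{O(K\log^2K)}\log L'$$
bits.

Suppose two prefixes of length $L'$ have the same table, and give them the same continuation. All later positions then have the same traces in both contexts, by induction on the level. At level $0$ this is immediate. At the next level, equal traces give equal views, so the table supplies the same prefix candidates and prefix counts. The candidates and counts after the prefix agree by the induction hypothesis.

Consequently, two prompts with these prefixes and a common nonempty remainder generate the same scratchpad, however long it is.

**Step 4: many tables are needed.** Let $L=2^{\lfloor n/2\rfloor}$. In a uniformly random binary string of length $L$, two distinct windows of length $n$ agree with probability $2^{-n}$, even if they overlap. There are fewer than $L^2/2\le 2^{n-1}$ pairs of windows. So at least $2^{L-1}$ strings have no repeated $n$-grams.

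If $u$ and $v$ are two such strings, then $u\bar v$ has no repeated $n$-grams either. Windows that cross the middle are distinguished by where the alphabet changes.

Cut the prompt for $u\bar v$ just after the last symbol of $u$. In each of our prompt formats, the prefix depends only on $u$ and has a fixed length $L'=O(L)$. The remainder depends only on $v$. If distinct $u,u'$ gave the same table, then $u\bar u$ and $u'\bar u$ would receive the same answer, which is impossible. Therefore
$$2^{O(K\log^2K)}\cdot n\ \ge\ L-1.$$
This gives $K\log^2K=\Omega(n)$, and so $\log K\ge\log n-2\log\log n-O(1)$. ∎

### C.2 Proof of Proposition 5.2

View the context as a first-order structure with the order $<$ and a predicate for each token. For a symbol variable $v$ and an index variable $p$, the statements $v(i)=a$ and $p(i)=j$ are first-order definable. Each line increases the largest quantifier rank by at most an absolute constant:

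- Elementwise operations on symbols and choices between indices are Boolean combinations.
- A fetch or an index comparison quantifies over one intermediate position.
- A lookup says that $j$ matches and that no earlier, or no later, eligible position matches. Its default case says that nothing matches.

The next token is thus determined by sentences of quantifier rank $O(s)$.

We use two standard facts [24, Chapters 3 and 7]. The words $0^m$ and $0^{m+1}$ satisfy the same sentences of rank $q$ whenever $m\ge2^q$. This equivalence is preserved when a common prefix and suffix are attached. The claim follows by induction on the generated tokens. ∎

### C.3 Proof of Proposition 5.3

For the upper bound, replace doubling by
$$\nu^{(1)}=\mathrm{first}(\lambda),\qquad \nu^{(m+1)}=\mathrm{first}\big((\lambda,\nu^{(m)}[\pi])\big).$$
As in Lemma 3.1(a), $\nu^{(m)}$ names words of length $m$. It suffices to reach $m=2^r=O(n+\log S)$. Every other lookup in Appendix B.3 already has at most one index in its key.

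For the lower bound, fix a prefix $U$ of length $L'$. Let $R_\ell$ contain $1$, $L'$, and every position in $U$ that an index variable from the first $\ell$ lines can hold at a position after $U$, over all continuations.

A fetch adds at most $|R_\ell|$ positions to this set. For a lookup to match inside $U$, any index in its query must lie in $R_\ell$, because keys in $U$ hold only positions in $U$. There are therefore $O(|R_\ell|)$ queries that can match in $U$. Each has one first or last match there. Other lines add no positions, so $|R_s|=2^{O(s)}$.

For each line, tabulate these fetches and queries together with their answers inside $U$. The table has $2^{O(s)}\log L'$ bits. By induction on the lines, it determines all variables after $U$ for every continuation. Step 4 of Appendix C.1 now gives $2^{O(s)}n\ge2^{\lfloor n/2\rfloor}-1$, so $s=\Omega(n)$. ∎
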